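# The Fourth-Root Law of Variance-Aware Regret for Neural and Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-aware algorithms for neural and linear contextual bandits aim at regret $d\sqrt\Lambda$, where $d$ is the feature dimension and $\Lambda$ is the total noise variance. We show that with finitely many arms the optimal rate is different. With $K$ arms, $T$ rounds, adaptively chosen features and unobserved variances, the minimax regret for $d^2\le\Lambda\le T$ is
$$\tilde\Theta\Big(\min\big\{\sqrt d\,(kT\Lambda)^{1/4},\ d\sqrt\Lambda\big\}\Big),\qquad k=\min\{K,d\}.$$
We attain the first rate in polynomial time without knowing $\Lambda$. The guarantee extends to every kernel, including the neural tangent kernel, with the effective dimension in place of $d$. A second, inefficient version of the algorithm applies to general function classes and has no dependence on the eluder dimension. For norm-bounded deep ReLU networks of any width and input dimension, its regret is $\tilde O(\sqrt T(K\Lambda)^{1/4}+K^{1/3}T^{2/3})$. This is optimal when $\Lambda\ge(T/K)^{2/3}$.

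## 1 Introduction

In a contextual bandit, a learner repeatedly sees $K$ arms, each described by a context, and observes a noisy reward for the arm it picks. Neural algorithms such as NeuralUCB (Zhou et al., 2020) and Neural-LinUCB (Xu et al., 2022) explore with a linear model whose features come from a network.

Less noise should mean less regret. Bui et al. (2025) pursue this by combining Neural-LinUCB with the weighted regression of Zhou et al. (2021). When variance bounds are supplied in each round, their leading regret term is $\tilde O(R\sqrt{dT}+d\sqrt\Lambda)$, where $R$ bounds the noise. This raises two questions. What is the best possible regret when the variances are not supplied? And does low variance help when the network is not replaced by a linear model?

For the first question, two incomparable bounds are known. SAVE (Zhao et al., 2023) achieves $\tilde O(d\sqrt\Lambda+d)$ but gains nothing from a small number of arms. Jin (2026) achieves $\tilde O(k^{1/4}\sqrt{dT})$, but not in polynomial time, and gains nothing from small variance. For the second question, the general variance-dependent bounds (Jia et al., 2024; Pacchiano, 2024) scale with the eluder dimension. That dimension is exponential already for ReLU networks with one hidden layer (Dong et al., 2021).

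| Method | Regret, up to logarithms | Needs variances | Polynomial time |
|---|---|---|---|
| Zhou et al. (2021); leading term of Bui et al. (2025) | $\sqrt{dT}+d\sqrt\Lambda$ | yes | yes |
| Zhao et al. (2023) | $d\sqrt\Lambda+d$ | no | yes |
| Foster and Rakhlin (2020) | $\sqrt{KdT}$ | no | yes |
| Jin (2026) | $k^{1/4}\sqrt{dT}$ | no | no |
| **Theorem 4.1** | $\sqrt d(kT\Lambda)^{1/4}+(kTd^2)^{1/3}$ | no | yes |
| **Lower bound, Theorem 4.2** | $\min\{\sqrt d(kT\Lambda)^{1/4},\,d\sqrt\Lambda\}$ | | |

*Table 1: Adaptively chosen features in $\mathbb R^d$ and rewards in $[0,1]$. The lower bound assumes $d^2\le\Lambda\le T$.*

Our algorithm rests on two ideas. (1) A feature may be correlated with past noise, but not with future noise. So we use later rewards to test earlier predictions. (2) The true variances are not needed. It is enough to have variance forecasts that are calibrated on these tests, and there are only polynomially many tests.

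Our contributions, compared with earlier work in Table 1, are as follows.

- We give a polynomial-time algorithm for linear and kernel models whose regret scales with $(kT\Lambda)^{1/4}$. The variances may be unobserved, adaptive and arm-dependent (Theorem 4.1).
- We prove a matching lower bound, which determines the minimax regret jointly in $d$, $K$, $T$ and $\Lambda$ (Theorem 4.2, Corollary 4.3).
- We prove matching variance-dependent bounds for nonparametric classes with no restriction on the eluder dimension. These cover deep networks outside the kernel regime (Theorems 4.5 and 4.6, Corollary 4.7).

## 2 Background

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|x\|_A^2=x^\top Ax$ and $z_+=\max\{z,0\}$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide constants and powers of $\log(KT)$. When the arm index is omitted, the played arm is meant, so $y_t=y_{t,a_t}$.

### 2.1 Problem setting

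Let $K,T\ge2$. In round $t$ the environment shows contexts $x_{t,1},\dots,x_{t,K}$ with mean rewards $\mu_{t,a}\in[0,1]$. The contexts may depend on the history, on the unknown reward function and on private randomness. The learner picks $a_t$ and receives $r_t=\mu_t+\xi_t\in[0,1]$.

Let $\mathbb E_t$ denote expectation given everything up to and including $a_t$. We assume
$$\mathbb E_t\xi_t=0,\qquad \sigma_t^2:=\mathbb E_t\xi_t^2\le R^2,$$
where $R$ is known ($R=1$ is always valid). The learner never observes $\sigma_t$. We set
$$\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\big(\max_a\mu_{t,a}-\mu_t\big),\qquad \Lambda=\mathbb E\sum_{t=1}^T\sigma_t^2 .$$
In lower bounds and minimax statements, $\Lambda$ is a budget: the environment must satisfy $\sum_t\sigma_t^2\le\Lambda$ surely.

### 2.2 Reward models

**Assumption 2.1 (Kernel model).** The learner observes features $\phi_{t,a}$ in the unit ball of a Hilbert space, and $\mu_{t,a}=\langle\theta^*,\phi_{t,a}\rangle$ with $\|\theta^*\|\le B$. The features of each round span at most $k$ dimensions. The Gram matrix $\mathbf G$ of the played features satisfies $\log\det(I+\mathbf G/\lambda)\le\tilde d$. The numbers $B,k,\lambda,\tilde d\ge1$ are known. We put
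$$\beta^2=\lambda B^2+R^2\tilde d .$$

One can always take $k=K$. In $\mathbb R^d$ one can take $k=\min\{K,d\}$, $\lambda=1$ and $\tilde d=d\log(1+T)$. For the neural tangent kernel, $\tilde d$ can be taken to be the effective dimension of Zhou et al. (2020) times a logarithm. Features may depend on past rewards. They may therefore be the last layer of a network under training, provided the mean reward remains linear in them with a fixed $\theta^*$.

The second model uses the sequential fat-shattering dimension $\mathrm{fat}_\alpha(\mathcal F)$ (Rakhlin et al., 2015). Label each node of a complete binary tree by a context $x$ and a number $s$. The tree is shattered if, for every path, some $f\in\mathcal F$ has $f(x)\ge s+\alpha/2$ where the path turns right and $f(x)\le s-\alpha/2$ where it turns left. Then $\mathrm{fat}_\alpha(\mathcal F)$ is the largest depth of a shattered tree.

**Assumption 2.2 (General model).** We have $\mu_{t,a}=h(x_{t,a})$ for some $h$ in a known class $\mathcal F$. For known $B,p\ge1$, $\mathrm{fat}_\alpha(\mathcal F)\le(B/\alpha)^p$ for all $\alpha\in[1/(16T),1]$. We treat $p$ as a constant.

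## 3 Calibrated Gap Sampling Algorithm

### 3.1 Sampling rule

The algorithm uses a *forecaster*. For each arm, the forecaster returns a prediction $y_{t,a}\in[0,1]$ and a score function $F_{t,a}:(0,\infty)\to[0,\infty)$. The score is continuous, nonincreasing and vanishes at infinity.

> **Algorithm 1.** Input: $v_0\ge1$, $\kappa\in(0,1/3]$ and a forecaster.
>
> For epochs $i=0,1,\dots$, set $v=2^iv_0$ and $\rho=v_0^{1-\kappa}v^\kappa$, restart the forecaster, and repeat:
> 1. Observe the contexts and obtain $y_{t,a}$ and $F_{t,a}$ for all $a$.
> 2. Let $\nu_t$ be the smallest $\nu\ge\max_ay_{t,a}+\rho/T$ with $\sum_aF_{t,a}(\nu-y_{t,a})\le1$. Put $\Delta_{t,a}=\nu_t-y_{t,a}$.
> 3. Give arm $a$ probability $F_{t,a}(\Delta_{t,a})$, and give any remaining mass to an arm maximizing $y_{t,a}$. Call this distribution $\pi_t$, and play $a_t\sim\pi_t$.
> 4. End the epoch once its sum of $(r_t-y_t)^2$ reaches $v$, or the horizon is reached.

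Here $v$ is a guess of the total variance and $\rho$ is the regret target for that guess. We number the rounds of an epoch $1,\dots,\tau$ and write $e_{t,a}=\mu_{t,a}-y_{t,a}$. By construction,
$$1\le\rho\le v,\qquad\sum_{t\le\tau}(r_t-y_t)^2\le2v.\tag{1}$$

### 3.2 Forecaster for the kernel model

Take $v_0=(kT\tilde d\beta^2)^{1/3}$ and $\kappa=1/4$. Online Gram–Schmidt lets us regard all features as vectors in $\mathbb R^{KT}$. The coordinates of $\theta^*$ are then random, which affects no argument below. Define
$$J=\lceil\log_2(T+1)\rceil,\quad\iota=\log\big(10K^2T^3(2J+7)\big),\quad M=4J\iota,\quad\mathcal E=\{2^j/M:\ j\in\mathbb Z,\ |j|\le J+3\}.$$

**Ridge regression and its error.** Let
$$A_t=\lambda I+\sum_{s<t}\phi_s\phi_s^\top,\quad m_{t,a}=\phi_{t,a}^\top A_t^{-1}\sum_{s<t}r_s\phi_s,\quad w_{t,a}=\max\{\|\phi_{t,a}\|_{A_t^{-1}},1/T\}.$$
A dyadic interval is a set $\mathcal I=\{(i-1)2^j+1,\dots,i2^j\}\subseteq[T]$. Write $A_{\mathcal I}=A_{\max\mathcal I+1}$. The binary expansion of $t-1$ partitions $[t-1]$ into a family $\mathcal D_t$ of at most $J$ dyadic intervals. Define lifted features with one leading block and one block for each dyadic interval:
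$$\psi_{t,a}=\frac1{\sqrt{J+1}}\Big(\sqrt\lambda A_t^{-1}\phi_{t,a},\ \big(\mathbf 1\{\mathcal I\in\mathcal D_t\}\,A_{\mathcal I}^{1/2}A_t^{-1}\phi_{t,a}\big)_{\mathcal I}\Big).$$
Lemma A.3 shows that the ridge error $\mu_{t,a}-m_{t,a}$ equals $\langle\omega^*,\psi_{t,a}\rangle$ for a single short vector $\omega^*$. The rest of the forecaster learns $\omega^*$.

**Tests.** The following objects are kept separately for each scale $\epsilon\in\mathcal E$, and we usually suppress $\epsilon$. With step sizes $\eta_{t,a}$ defined below, let
$$P_t=I-\eta_t\psi_t\psi_t^\top,\qquad P_{s,t}=P_{t-1}\cdots P_s,\qquad P_{s,s}=I.$$
There is one test for each $q=(s,a)\in[T]\times[K]$. For $t\ge s$ let $z_{q,t}=P_{s,t}\psi_{s,a}/w_{s,a}$, and for $t<s$ let $z_{q,t}=0$. Put $c_{q,t}=\eta_t\langle z_{q,t},\psi_t\rangle$. Telescoping gives, for $n\ge s$,
$$\sum_{t<n}c_{q,t}\psi_t=(I-P_{s,n})\psi_{s,a}/w_{s,a}.\tag{2}$$
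Thus the test expresses part of $\psi_{s,a}$ as a combination of features played from round $s$ on.

**Variance forecasts.** Tests that have absorbed more noise receive more weight:
$$W_{q,t}=\exp\Big(\sum_{s<t}c_{q,s}^2(r_s-y_s)^2/\epsilon^2\Big).$$
Set
$$V_{t,a}=\epsilon\sqrt{\frac v{KT}\sum_qW_{q,t}\langle z_{q,t},\psi_{t,a}\rangle^2},\qquad U_{t,a}=2\epsilon w_{t,a}+\epsilon^2w_{t,a}^2,\qquad\eta_{t,a}=\frac{\epsilon^2}{\max\{V_{t,a},U_{t,a}\}}.$$
The variance forecast is $\hat\sigma_{t,a}^2=\sum_{\epsilon\in\mathcal E}V_{t,a}\mathbf 1\{V_{t,a}>U_{t,a}\}$. These quantities are all available before $a_t$ is drawn.

**Predictions.** Let $\mathcal C_t$ be the set of $\omega$ that pass every test:
$$\Big|\sum_{s<n}c_{q,s}\big(r_s-m_s-\langle\omega,\psi_s\rangle\big)\Big|\le2\iota\epsilon\qquad\text{for all }\epsilon\in\mathcal E,\text{ all }q,\text{ and all }n\le t.\tag{3}$$
Let $\omega_t$ be the minimum-norm point of this polyhedron. Compute $\hat\omega_t$ within distance $1/(4T)$ of $\omega_t$, or use $\hat\omega_t=0$ if the computation fails. Let $y_{t,a}$ be $m_{t,a}+\langle\hat\omega_t,\psi_{t,a}\rangle$ clipped to $[0,1]$.

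**Scores.** Group the arms by the pair
$$\Big(\lceil\log_2w_{t,a}\rceil,\ \big\lceil\log_2(\max_by_{t,b}-y_{t,a}+\rho/T)\big\rceil\Big).$$
There are $O(J^2)$ groups. Within a group, $w_{t,a}$ and $\Delta_{t,a}$ each vary by a factor of at most two, whatever $\nu_t$ is.

In each group, compute a 2-approximate G-optimal design (Kiefer and Wolfowitz, 1960) and multiply it by $2k$. This gives weights $u_{t,b}\ge0$, summing to $2k$ in each group, such that
$$\phi_{t,a}\phi_{t,a}^\top\preceq\sum_{b\text{ in the group of }a}u_{t,b}\,\phi_{t,b}\phi_{t,b}^\top.\tag{4}$$
The score is
$$F_{t,a}(\Delta)=\frac{\beta^2u_{t,a}w_{t,a}^2(\hat\sigma_{t,a}^2+\Delta)}{\rho\,\Delta^3}.\tag{5}$$

### 3.3 Forecaster for the general model

Take $v_0=(K(BT)^p)^{1/(p+1)}$ and $\kappa=1/(p+2)$. Let $\mathcal A$ be the set of powers of two in $[1/(8T),1]$.

For each $\alpha\in\mathcal A$, Lemma A.7 supplies a finite set $\mathcal N_\alpha$ of experts. An expert $g$ outputs values $g_{t,a}\in[0,1]$ based on the contexts seen so far, and some expert is always within $\alpha$ of $\mu_{t,a}$. By the same lemma we can choose $\iota'=\tilde O(1)$ so that
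$$D_\alpha:=\iota'(B/\alpha)^p\ge\log\big(T|\mathcal A|(|\mathcal N_\alpha|+1)\big).$$

Each expert bets against predictions that it disagrees with. Let $\chi$ be the odd function that is $0$ on $[0,2]$, is $1$ on $[3,\infty)$, and is linear in between. Expert weights start at $W_{g,1}=1$, and $\Phi_t^\alpha=1+\sum_{g\in\mathcal N_\alpha}W_{g,t}$. For arm $a$ and a candidate prediction $y$, put
$$\chi_{g,t,a}(y)=\chi\Big(\frac{g_{t,a}-y}\alpha\Big),\quad\bar\chi^\alpha_{t,a}(y)=\sum_{g\in\mathcal N_\alpha}\frac{W_{g,t}}{\Phi_t^\alpha}|\chi_{g,t,a}(y)|,\quad\eta^\alpha_{t,a}(y)=\min\Big\{\frac12,\sqrt{\frac{D_\alpha}{v\bar\chi^\alpha_{t,a}(y)}}\Big\}.$$
Choose $y_{t,a}\in[0,1]$ to balance the bets:
$$\sum_{\alpha\in\mathcal A}\frac{\eta^\alpha_{t,a}(y)}{D_\alpha}\sum_{g\in\mathcal N_\alpha}\frac{W_{g,t}}{\Phi_t^\alpha}\chi_{g,t,a}(y)=0.\tag{6}$$
A root exists because the left side is continuous, nonnegative at $0$ and nonpositive at $1$. From now on these functions are evaluated at $y_{t,a}$. Set
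$$\hat\sigma_{t,a}^2=\sum_\alpha\frac{\alpha}{\eta^\alpha_{t,a}}\mathbf 1\{\eta^\alpha_{t,a}<\tfrac12\},\qquad F_{t,a}(\Delta)=\frac{\rho^2(\hat\sigma_{t,a}^2+\Delta)}{KTv\,\Delta^2}.\tag{7}$$
After observing $r_t$, let $Y_{g,t}=\eta_t^\alpha\chi_{g,t}(r_t-y_t)$ for $g\in\mathcal N_\alpha$, and update
$$W_{g,t+1}=W_{g,t}\exp\big(Y_{g,t}+Y_{g,t}^2-\tfrac\alpha2\eta_t^\alpha|\chi_{g,t}|\big).$$

## 4 Theoretical analysis

**Theorem 4.1.** Under Assumption 2.1, Algorithm 1 with the forecaster of Section 3.2 satisfies
$$\mathrm{Regret}(T)\le\tilde O\Big((kT\Lambda\,\tilde d\beta^2)^{1/4}+(kT\,\tilde d\beta^2)^{1/3}\Big).$$
It accesses the features only through inner products, and it runs in time polynomial in $K$, $T$ and $\log(\lambda B)$.

The proof is in Appendix A.2. For running time we count real arithmetic operations, and we treat elementary functions, matrix square roots and scalar root finding as exact.

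In $\mathbb R^d$ with $B=1$, the bound becomes $\tilde O(\sqrt d(kT\Lambda)^{1/4}+(kTd^2)^{1/3})$. The next theorem shows that the fourth root is the correct dependence.

**Theorem 4.2.** Let $d\ge2$, $k=\min\{K,d\}$ and $d^2\le\Lambda\le T$. For every learner there is an environment with variance budget $\Lambda$, and with features and $\theta^*$ in the unit ball of $\mathbb R^d$, such that
$$\mathrm{Regret}(T)\ge\tilde\Omega\Big(\min\big\{\sqrt d\,(kT\Lambda)^{1/4},\ d\sqrt\Lambda\big\}\Big).$$

The proof is in Appendix A.3.

**Corollary 4.3.** In the setting of Theorem 4.2, the minimax regret is
$$\tilde\Theta\Big(\sqrt{d\Lambda}\cdot\min\{kT/\Lambda,\ d^2\}^{1/4}\Big),$$
and it is attained in polynomial time.

*Proof.* If $kT/\Lambda\le d^2$, then $kTd^2\le\Lambda d^4\le\Lambda^3$, so the first term of Theorem 4.1 dominates. Otherwise use SAVE. For unit-norm features and parameter and bounded noise, it has regret $\tilde O(d\sqrt{\sum_t\sigma_t^2}+d)$ with probability $1-1/T$ (Zhao et al., 2023, Theorem 2.3). ∎

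**Remark 4.4 (Regret comparison with previous methods).** Take two arms and $\Lambda=T/d$ with $T\ge d^3$. Every earlier bound in Table 1 is of order $\sqrt{dT}$, whereas the minimax regret is $\tilde\Theta(d^{1/4}\sqrt T)$.

More generally, suppose $B=1$ and $R^2d\ge1$. Our leading term is then $(k/d)^{1/4}$ times the geometric mean of the two terms $R\sqrt{dT}$ and $d\sqrt\Lambda$ of Bui et al. (2025).

At the endpoint $\Lambda=T$ we obtain, for bounded rewards, the rate $k^{1/4}\sqrt{dT}$ of Jin (2026), who asks whether polynomial time is possible.

We now leave the kernel model.

**Theorem 4.5.** Under Assumption 2.2, Algorithm 1 with the forecaster of Section 3.3 satisfies
$$\mathrm{Regret}(T)\le\tilde O\Big((K\Lambda)^{\frac1{p+2}}(BT)^{\frac p{p+2}}+K^{\frac1{p+1}}(BT)^{\frac p{p+1}}\Big).$$

**Theorem 4.6.** Let $p\ge1$, $K\le T$ and $(T/K)^{p/(p+1)}\le\Lambda\le T$. There is a class with $\mathrm{fat}_\alpha\le\alpha^{-p}$ for all $\alpha$ on which the minimax regret with budget $\Lambda$ is
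$$\Omega\Big((K\Lambda)^{\frac1{p+2}}T^{\frac p{p+2}}+K^{\frac1{p+1}}T^{\frac p{p+1}}\Big).$$
The contexts are fixed in advance. For $p=2$, the class can be realized by linear functions of norm at most one on the unit ball of $\mathbb R^{T+1}$.

The proofs are in Appendices A.4 and A.5. To apply them to networks, fix a depth $L$ and a norm bound $b\ge1$. On a Euclidean unit ball, define
$$\mathcal F_1=\{\langle w,\cdot\rangle:\|w\|_2\le b\},\qquad\mathcal F_{l+1}=\Big\{\sum_jc_j(f_j)_+:\ f_j\in\mathcal F_l,\ \sum_j|c_j|\le b\Big\}.$$
The widths are unrestricted, and the weights need not be near an initialization.

**Corollary 4.7.** If $h\in\mathcal F_L$, then regret
$$\tilde O\big(\sqrt T(K\Lambda)^{1/4}+K^{1/3}T^{2/3}\big)$$
is achievable without knowing $\Lambda$. The hidden factors depend on $L$ and $b$, but not on the widths or the input dimension. The rate is minimax optimal if $K\le T$, $(T/K)^{2/3}\le\Lambda\le T$, and the input dimension exceeds $T$. In the kernel model with $B=1$, the same bound is achieved in polynomial time for every kernel.

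The proof is in Appendix A.6.

## 5 Related work

**Linear and kernel bandits with finitely many arms.** The $\sqrt{dT}$-type bounds of Chu et al. (2011) and Valko et al. (2013) require contexts that are fixed in advance. Jin (2026) determines the worst-case rate for adaptive contexts. Without a bound on the dimension, Abe et al. (2003) give regret $O(K^{1/2}T^{3/4})$ and a lower bound $\Omega(K^{1/4}T^{3/4})$. Corollary 4.7 at $\Lambda=T$ meets the latter up to logarithms.

**Variance-aware algorithms.** He and Gu (2025) show that $d\sqrt\Lambda$ is optimal up to logarithms, using action sets of exponential size. Jia et al. (2024), Pacchiano (2024) and Ye et al. (2025) treat classes of bounded eluder dimension. Jia et al. also show that, for finite classes of large eluder dimension, low variance may give no improvement. Theorem 4.5 shows that for rich classes it does reduce the leading term. For $p=2$, one can also run SquareCB with a small-loss regression oracle (Rakhlin and Sridharan, 2014). That route leads to $\sqrt{KT}(1+\Lambda)^{1/4}$, which is better than our bound when $\Lambda<(T/K)^{2/3}$ and worse by up to $K^{1/4}$ otherwise.

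**Sources of the techniques.**

- The sampling rule modifies inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). Higher powers of the gap appear in Audibert and Bubeck (2009), and the combination with optimal design appears in Zhu et al. (2022).
- The recursion behind (2) is the decorrelation recursion of Deshpande et al. (2018), which we start afresh from every context. Minimizing a norm under residual constraints resembles the Dantzig selector (Candès and Tao, 2007).
- The variance forecasts and (6) draw on online moment calibration (Gupta et al., 2022) and defensive forecasting (Vovk et al., 2005). Li and Jun (2025) use betting for variance-adaptive regression.
- Theorem 4.2 uses the planted Gaussian arm of Jin (2026). We combine it with a safe arm and rarely occurring good arms, a device from Wei et al. (2020) and Jia et al. (2024).

## 6 Conclusion

With finitely many arms and adaptive features, the minimax regret for $\Lambda\ge d^2$ is $\sqrt d(kT\Lambda)^{1/4}$ as long as the average variance exceeds $k/d^2$. The familiar rate $d\sqrt\Lambda$ is optimal only below that level. The fourth-root rate requires neither variance information nor exponential time. The same dependence on $K\Lambda$ governs norm-bounded deep networks.

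# Supplementary Material

**Limitations.**

1. The results are theoretical. The logarithmic factors and the polynomial running time are large, and the forecaster of Section 3.3 is inefficient.
2. Both reward models are assumed to hold exactly.
3. Optimality is claimed only in the stated ranges of $\Lambda$. Theorem 4.2 uses both adaptive features and arm-dependent variances.

## A Proofs

### A.1 Two lemmas used by both upper bounds

Let $X_t=\max_a(|e_{t,a}|-\Delta_{t,a})_+$. Expectations and probabilities within an epoch are conditional on the history before it.

**Lemma A.1 (Reduction to one epoch).** Suppose that, for some $C_*=\tilde O(1)$, every epoch satisfies
$$G:=\mathbb E\sum_{t\le\tau}\Delta_t\le C_*\rho,\qquad\mathbb E\sum_{t\le\tau}X_t\le C_*\rho.\tag{8}$$
Then $\mathrm{Regret}(T)=\tilde O(v_0^{1-\kappa}\Lambda^\kappa+v_0)$.

*Proof.* Every arm has $\mu_{t,a}\le\nu_t+X_t$, and the played arm has $\mu_t\ge\nu_t-2\Delta_t-X_t$. So an epoch has expected regret at most $4C_*\rho$.

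Let $q_i$ be the probability that epoch $i$ starts, and let $v_i,\rho_i$ be its parameters. Put $S=\sum_iq_i\rho_i$ and $S'=\sum_iq_iv_i$. The regret is at most $4C_*S$.

We have $\mathbb E_t(r_t-y_t)^2=\sigma_t^2+e_t^2\le\sigma_t^2+\Delta_t+X_t$. Epoch $i+1$ starts only if the squared residuals of epoch $i$ sum to at least $v_i$. Hence $\sum_iq_{i+1}v_i\le\Lambda+2C_*S$, and so $S'\le v_0+2\Lambda+4C_*S$.

There are at most $J=\lceil\log_2(T+1)\rceil$ epochs. By Hölder's inequality,
$$S\le(Jv_0)^{1-\kappa}(v_0+2\Lambda+4C_*S)^\kappa.$$
If $4C_*S\le v_0+2\Lambda$, the claim follows. Otherwise $S\le Jv_0(8C_*)^{\kappa/(1-\kappa)}=\tilde O(v_0)$. ∎

**Lemma A.2 (Standard concentration with observed residuals).** Let $c_t\in[-\frac12,\frac12]$ be determined before $r_t$ is observed. With probability at least $1-e^{-u}$, for all $n\le\tau$,
$$\sum_{t\le n}c_t\xi_t\le\sum_{t\le n}c_t^2(r_t-y_t)^2+u.$$

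*Proof.* Let $Y=c_t(r_t-y_t)$. Since $Y\ge-\frac12$, we have $\mathbb E_te^{Y-Y^2}\le1+\mathbb E_tY\le e^{\mathbb E_tY}$. Also $Y-\mathbb E_tY=c_t\xi_t$. So $\exp\sum_{t\le n}(c_t\xi_t-c_t^2(r_t-y_t)^2)$ is a supermartingale, and Ville's inequality applies. ∎

### A.2 Proof of Theorem 4.1

Fix an epoch, and set all features to zero after it ends. The proof uses four lemmas.

**Lemma A.3 (The ridge error is linear).** We have $\|\psi_{t,a}\|\le w_{t,a}\le1$ and $\sum_{t\le\tau}w_t^2\le3\tilde d$. There is a random vector $\omega^*$ with $\mathbb E\|\omega^*\|^2\le2(J+1)^2\beta^2$ such that
$$\mu_{t,a}=m_{t,a}+\langle\omega^*,\psi_{t,a}\rangle\qquad\text{for all }t\le\tau\text{ and all }a.$$

*Proof.* The norm bound follows from $\lambda I\preceq A_t$ and from $A_{\mathcal I}\preceq A_t$ for $\mathcal I\in\mathcal D_t$. The elliptical potential lemma (Abbasi-Yadkori et al., 2011) gives
$$\sum_t\|\phi_t\|^2_{A_t^{-1}}\le2\log\det(A_{\tau+1}/\lambda)\le2\tilde d,$$
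which implies the bound on $\sum_tw_t^2$.

Let $S_{\mathcal I}=\sum_{s\in\mathcal I}\xi_s\phi_s$. Then
$$\mu_{t,a}-m_{t,a}=\Big\langle\lambda\theta^*-\sum_{\mathcal I\in\mathcal D_t}S_{\mathcal I},\ A_t^{-1}\phi_{t,a}\Big\rangle.$$
So the representation holds with $\omega^*=\sqrt{J+1}\,\big(\sqrt\lambda\theta^*,(-A_{\mathcal I}^{-1/2}S_{\mathcal I})_{\mathcal I}\big)$.

The matrix $A_{s+1}\succeq A_s$ is determined before $\xi_s$. For any vector $S$ determined before $\xi_s$,
$$\mathbb E_s\|S+\xi_s\phi_s\|^2_{A_{s+1}^{-1}}\le\|S\|^2_{A_s^{-1}}+R^2\|\phi_s\|^2_{A_s^{-1}}.$$
Iterating over $s\in\mathcal I$ gives $\mathbb E\|S_{\mathcal I}\|^2_{A_{\mathcal I}^{-1}}\le R^2\,\mathbb E\sum_{s\in\mathcal I}\|\phi_s\|^2_{A_s^{-1}}$. Each round lies in at most $J$ dyadic intervals. Thus $\mathbb E\|\omega^*\|^2\le(J+1)(\lambda B^2+2JR^2\tilde d)$. ∎

By the definition of $U_{t,a}$, we have $\eta_{t,a}\|\psi_{t,a}\|^2\le1$ and $\eta_{t,a}\|\psi_{t,a}\|\le\epsilon/2$. Hence $0\preceq P_t\preceq I$, $\|z_{q,t}\|\le1$ and $|c_{q,t}|\le\epsilon/2$.

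**Lemma A.4 (Calibration).** Surely, $\sum_{t\le\tau}\hat\sigma_t^2\le5|\mathcal E|v$. With probability at least $1-1/T$, $\omega^*$ satisfies all constraints (3) with $\iota\epsilon$ in place of $2\iota\epsilon$.

*Proof.* Fix $\epsilon$ and let $\Phi_t=\frac1{KT}\sum_qW_{q,t}$, so that $\Phi_1=1$. We use $e^x\le1+2x$ on $[0,\frac14]$ and $\eta_tV_t\le\epsilon^2$:
$$\Phi_{t+1}-\Phi_t\le2(r_t-y_t)^2\frac{\eta_t^2V_t^2}{\epsilon^4v}\le\frac{2(r_t-y_t)^2}v.$$
By (1), $\Phi_{\tau+1}\le5$. So every test satisfies
$$\sum_{t\le\tau}c_{q,t}^2(r_t-y_t)^2/\epsilon^2\le\log(5KT).$$
At $\omega=\omega^*$, the sum in (3) is $\sum_{s<n}c_{q,s}\xi_s$. Apply Lemma A.2 to $\pm c_{q,t}/\epsilon$ with $u=\log(2KT^2|\mathcal E|)$. A union bound proves the second claim.

Once test $q$ has started, $\|z_{q,t+1}\|^2\le\|z_{q,t}\|^2-\eta_t\langle z_{q,t},\psi_t\rangle^2$. Therefore $\sum_t\eta_t\langle z_{q,t},\psi_t\rangle^2\le1$. The weights are nondecreasing in $t$, so
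$$\sum_t\frac{\eta_tV_t^2}{\epsilon^2}=\frac v{KT}\sum_q\sum_tW_{q,t}\eta_t\langle z_{q,t},\psi_t\rangle^2\le v\Phi_{\tau+1}\le5v.$$
When $V_t>U_t$, the summand on the left equals $V_t$. Summing over $\epsilon$ proves the first claim. ∎

For each scale let $\Sigma_t=\sum_a\pi_{t,a}\eta_{t,a}\psi_{t,a}\psi_{t,a}^\top$. Its trace is at most one.

**Lemma A.5 (Untested parts do not accumulate).** With probability at least $1-1/T$, for all scales and all $n\le\tau$,
$$\sum_{t\le n}P_{t,n}\Sigma_tP_{t,n}^\top\preceq(\iota+1)I.$$

*Proof.* Let $Z_1=0$, $\bar Z_t=Z_t+\Sigma_t$ and $Z_{t+1}=P_t\bar Z_tP_t$. The matrix in the statement is $\bar Z_n$. Let $f(z)=e^z-1$, which is convex with $f(0)=0$.

If $x$ is a unit eigenvector of $Z_{t+1}$, then $\|P_tx\|\le1$. Jensen's inequality, with the missing mass placed at zero, gives
$$f(\langle P_tx,\bar Z_tP_tx\rangle)\le\langle P_tx,f(\bar Z_t)P_tx\rangle.$$
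Sum over an eigenbasis, and use $P_t^2\preceq P_t$ and $f(\bar Z_t)\succeq0$:
$$\operatorname{tr}f(Z_{t+1})\le\operatorname{tr}f(\bar Z_t)-\eta_t\psi_t^\top f(\bar Z_t)\psi_t.$$
The matrix $\bar Z_t$ is determined before $a_t$ is drawn. So the subtracted term has conditional mean $\operatorname{tr}(f(\bar Z_t)\Sigma_t)$. By convexity of the trace exponential,
$$\operatorname{tr}f(\bar Z_t)-\operatorname{tr}f(Z_t)\le\operatorname{tr}(e^{\bar Z_t}\Sigma_t)\le\operatorname{tr}(f(\bar Z_t)\Sigma_t)+1.$$
Hence $\mathbb E\operatorname{tr}f(Z_n)\le T$ for all $n\le T$. By Markov's inequality and a union bound, with probability at least $1-1/T$ we have $\|Z_n\|\le\log(1+T^3|\mathcal E|)\le\iota$ for all $n$ and all scales. ∎

Call the intersection of the events in Lemmas A.4 and A.5 the *good event*.

**Lemma A.6 (Error decomposition).** On the good event, for each $\epsilon\in\mathcal E$ there are vectors $\mathbf b_1,\dots,\mathbf b_\tau$ such that
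$$|e_{t,a}|\le\frac1{4T}+M\epsilon w_{t,a}+|\langle\mathbf b_t,\psi_{t,a}\rangle|\quad\text{for all }t,a,\qquad\sum_{t\le\tau}\|\mathbf b_t\|_{\Sigma_t}^2\le J^2(\iota+1)\|\omega^*\|^2.$$

*Proof.* Put $\omega_n=\omega^*$ for $n>\tau$. The sets $\mathcal C_n$ are convex, decrease with $n$, and contain $\omega^*$. By the optimality condition for the minimum-norm point,
$$\|\omega_{n'}-\omega_n\|^2\le\|\omega_{n'}\|^2-\|\omega_n\|^2\qquad(n\le n').\tag{9}$$

For $t\le\tau$ let $t_j=2^j\lceil t/2^j\rceil$, so that $t_0=t$ and $t_J>T$. Put $\delta_{t,j}=\omega_{t_{j+1}}-\omega_{t_j}$. Then $\omega^*-\omega_t=\sum_{j<J}\delta_{t,j}$, and the terms with $t_j>\tau$ vanish. Define
$$\mathbf b_t=\sum_{j:\,t_j\le\tau}P_{t,t_j}^\top\delta_{t,j}.$$
For $t_j\le\tau$, both $\omega_{t_j}$ and $\omega_{t_{j+1}}$ lie in $\mathcal C_{t_j}$. Applying (2) and (3) to the test $(t,a)$ gives
$$|\langle\delta_{t,j},(I-P_{t,t_j})\psi_{t,a}\rangle|\le4\iota\epsilon w_{t,a}.$$
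Summing over $j$ proves the first claim, since $\|\hat\omega_t-\omega_t\|\le1/(4T)$ and clipping cannot increase the error.

For the second claim, fix $j$ and group the rounds by $n=t_j$, a multiple of $2^j$. The vector $\delta_{t,j}$ is either zero or $\omega_{n+2^j}-\omega_n$. Lemma A.5 and (9) give
$$\sum_{t:\,t_j\le\tau}\|P_{t,t_j}^\top\delta_{t,j}\|^2_{\Sigma_t}\le(\iota+1)\sum_{n\le\tau,\ 2^j\mid n}\|\omega_{n+2^j}-\omega_n\|^2\le(\iota+1)\|\omega^*\|^2.$$
Cauchy–Schwarz over the $J$ values of $j$ finishes the proof. ∎

**Proof of Theorem 4.1.** We check the two conditions in (8).

*The sum of $X_t$.* Work on the good event, and let $a$ be an arm with $|e_{t,a}|>\Delta_{t,a}$. We drop the index $t$. Since $\Delta_a,w_a\in[1/T,1]$, some $\epsilon\in\mathcal E$ satisfies $\Delta_a/8<M\epsilon w_a\le\Delta_a/4$. At this scale, Lemma A.6 gives $|\langle\mathbf b,\psi_a\rangle|\ge|e_a|/2$.

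Every arm $b$ in the group of $a$ satisfies $\Delta_b/(32M)\le\epsilon w_b\le\min\{1,\Delta_b/M\}$. Thus $U_b\le\Delta_b$, and $\eta_b\ge\epsilon^2/(\hat\sigma_b^2+\Delta_b)$. By (5),
$$\pi_b\eta_b\ge\frac{\beta^2u_b\epsilon^2w_b^2}{\rho\Delta_b^3}\ge\frac{\beta^2u_b}{2^{11}M^2\rho\Delta_a}.$$
In a given round, the same linear map sends each $\phi_b$ to $\psi_b$, so (4) also holds for the lifted features. Therefore
$$\|\mathbf b\|^2_\Sigma\ge\frac{\beta^2\langle\mathbf b,\psi_a\rangle^2}{2^{11}M^2\rho\Delta_a}\ge\frac{\beta^2|e_a|}{2^{13}M^2\rho}.$$
This shows that $X_t\le2^{13}M^2\rho\beta^{-2}\sum_\epsilon\|\mathbf b_t\|^2_{\Sigma_t}$. The good event fails with probability at most $2/T$, and $X_t\le1$ always. By Lemmas A.6 and A.3,
$$\mathbb E\sum_tX_t\le\tilde O(\rho/\beta^2)\,\mathbb E\|\omega^*\|^2+2=\tilde O(\rho).$$

*The sum of $\Delta_t$.* Abbreviate $F=F_{t,a}(\Delta_{t,a})\le\pi_{t,a}$. Mass remains in step 3 of Algorithm 1 only if the greedy arm has gap $\rho/T$. Hence $G\le\rho+\mathbb E\sum_{t,a}F\Delta_{t,a}$. Also $G$ is finite, because the variance forecasts are bounded. By (5),
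$$F\Delta_{t,a}=u_{t,a}^{1/3}\,\big(F(\hat\sigma_{t,a}^2+\Delta_{t,a})\big)^{1/3}\big(Fw_{t,a}^2\beta^2/\rho\big)^{1/3}.$$
Apply Hölder's inequality to the sum and the expectation together. Using $\sum_au_{t,a}=\tilde O(k)$ and Lemmas A.3 and A.4,
$$G\le\rho+\tilde O(1)\big(kT(v+G)\tilde d\beta^2/\rho\big)^{1/3}.$$
Now $kT\tilde d\beta^2=v_0^3=\rho^4/v$ and $\rho\le v$. Thus $G/\rho\le1+\tilde O(1)(1+G/\rho)^{1/3}$, which gives $G=\tilde O(\rho)$. Lemma A.1 now yields the regret bound.

*Running time.* The lifted dimension and the number of constraints are polynomial in $K$ and $T$. The designs can be computed in polynomial time by the Frank–Wolfe method.

By (2), the normal vector of each constraint has norm at most two. So, on the good event, $\mathcal C_t$ contains a ball of radius $\iota\min\mathcal E/2$ around $\omega^*$. Moreover $\|\omega^*\|\le\mathrm{poly}(T,\lambda,B)$. The ellipsoid method therefore finds, in polynomial time, a point of $\mathcal C_t$ whose squared norm is within $(4T)^{-2}$ of the minimum. As in (9), this point is within $1/(4T)$ of $\omega_t$. If the method exceeds its time bound, we declare failure. ∎

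### A.3 Proof of Theorem 4.2

The notation of this subsection is local. Let $D=d-1$, $k'=k-1$ and $\iota=C\log T$, for a large absolute constant $C$.

If $D<256\iota^2$, the claimed bound is $\tilde O(\sqrt\Lambda)$. It then follows from the two-armed Bernoulli lower bound (Auer et al., 2002) over $\lfloor\Lambda\rfloor$ rounds, followed by zero features. So assume $D\ge256\iota^2$, and set
$$n=\lfloor\Lambda/2\rfloor,\quad N=\Big\lceil\frac D{256\iota^2}\sqrt{\frac\Lambda{k'T}}\Big\rceil,\quad\ell=\lfloor n/N\rfloor,\quad M=\lfloor T/\ell\rfloor,$$
$$\zeta^2=\frac1{2N},\qquad\sigma^2=\frac1\iota,\qquad\Delta=\frac{\zeta D\sigma}{2\sqrt{\iota n}}.$$
These choices give
$$n\ge D^2/2,\quad\zeta\sqrt D\ge8\iota,\quad n/2\le N\ell\le n,\quad M\ge\max\{2N,TN/(2n)\},\quad\Delta\le1/\iota.$$

**Step 1: A Gaussian environment.** We ignore the boundedness constraints until Step 4, and extend the learner arbitrarily to unbounded inputs. Draw $\theta\sim\mathcal N(0,I_D/(8D))$. There are $M$ blocks of $\ell$ rounds. An *active* block repeats one menu with $k'$ risky arms. Its other arms are safe and pay exactly $1/2$. All other rounds offer only safe arms.

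The *augmented history* consists of the learner's history together with the variables $I,g_1,\dots,g_{k'}$, defined below, of the completed blocks. Inductively, the law of $\theta$ given this history is $\mathcal N(\hat\theta,Q^{-1})$. Let $u=Q^{1/2}(\theta-\hat\theta)$, a standard Gaussian vector.

At the start of an active block, draw $I\in\{0,\dots,k'\}$. It is uniform on $[k']$ with probability $\delta=N/M\le1/2$, and is $0$ otherwise. Let $g_I=\zeta u+\sqrt{1-\zeta^2}\,g'$. Here $g'$ and the $g_i$ with $i\in\{0,\dots,k'\}\setminus\{I\}$ are fresh standard Gaussian vectors.

Risky arm $a\in[k']$ has the vector $x_a=\sigma(\iota n)^{-1/2}Q^{1/2}g_a$ and the observed offset $o_a=\frac12-\Delta-\langle x_a,\hat\theta\rangle$. Its noise is $\mathcal N(0,\sigma^2)$, and its mean is
$$o_a+\langle x_a,\theta\rangle=\frac12-\Delta+\frac{2\Delta}{\zeta D}\langle g_a,u\rangle.\tag{10}$$
If $I\ne0$, we call the block and arm $I$ *planted*. Given $I$, everything that the augmented history reveals about $\theta$ is a linear Gaussian observation. So the posterior stays Gaussian, and its precision after the block is
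$$(1-\zeta^2)^{-\mathbf 1\{I\ne0\}}Q+\sigma^{-2}\sum_{\text{risky pulls}}x_{a_t}x_{a_t}^\top.\tag{11}$$

A block is active if, before it, there were fewer than $4N$ planted blocks and fewer than $n$ pulls of unplanted risky arms. The total number of risky pulls is therefore at most $n+\ell+4N\ell\le6n$. The total variance is at most $6n\sigma^2\le\Lambda$.

**Step 2: One active block.** Write $u=\zeta g_I+\sqrt{1-\zeta^2}\,u'$. Given the augmented history, $g_0,\dots,g_{k'},u'$ are independent standard Gaussian vectors, and they are independent of $I$. Call the block *regular* if, for all $a,i\in\{0,\dots,k'\}$,
$$|\langle g_a,g_i\rangle-D\mathbf 1\{a=i\}|\le\iota\sqrt D,\qquad|\langle g_a,u'\rangle|\le\iota\sqrt D,\qquad g_a^\top Qg_a\le\iota\operatorname{tr}Q.$$
By standard Gaussian tail bounds, this fails with probability at most $T^{-5}$ when $C$ is large.

In a regular block, (10) is within $\Delta/2$ of $\frac12+\Delta$ for the planted arm. It is within $\Delta/2$ of $\frac12-\Delta$ for the other risky arms. So every pull of an unplanted risky arm costs at least $\Delta/2$, and so does every safe pull in a planted block.

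Condition on regular values of $(g_0,\dots,g_{k'},u')$. Let $\mathbb P_i$ be the law of the block given $I=i$, and let $m$ be the expected number of risky pulls under $\mathbb P_0$. The means of arm $a$ under $\mathbb P_i$ and $\mathbb P_0$ differ by $2\Delta\langle g_a,g_i-g_0\rangle/D$. Since $k'\le D$, the sum of the squared differences over $i\in[k']$ is at most $4\Delta^2(2+4\iota^2)\le24\iota^2\Delta^2$. The chain rule gives
$$\frac1{k'}\sum_{i=1}^{k'}\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{12\iota^2\Delta^2m}{k'\sigma^2}.$$
Let $m_0=\min\{\delta\ell/8,\ k'\sigma^2/(96\iota^2\Delta^2)\}$.

- If $m\ge m_0$, the case $I=0$ contributes regret at least $m_0\Delta/4$.
- If $m<m_0$, Pinsker's inequality bounds the average total variation distance by $1/4$. Given $I\neq0$, the planted arm is then pulled at most $m+\ell/4\le\ell/2$ times in expectation. This contributes regret at least $\delta\ell\Delta/4$.

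In both cases the block has expected regret at least $m_0\Delta/4$.

**Step 3: All blocks.** Let $\mathcal R$ be the regret incurred in active regular blocks, so that $0\le\mathcal R\le3\Delta T$. We have $M\delta\ell=N\ell\ge n/2$, and
$$\frac{Mk'\sigma^2}{\Delta^2}=\frac{8\iota Mk'nN}{D^2}\ge\frac{4\iota k'TN^2}{D^2}=\Omega(n/\iota^3).$$
Hence $Mm_0=\Omega(n/\iota^5)$. If all blocks are active with probability at least $1/2$, Step 2 gives $\mathbb E\mathcal R=\Omega(n\Delta/\iota^5)$.

Suppose instead that this probability is below $1/2$. By Markov's inequality, there are $4N$ planted blocks with probability at most $1/4$. So, with probability at least $1/5$, all active blocks are regular and unplanted risky arms are pulled at least $n$ times. Then $\mathbb E\mathcal R\ge n\Delta/10$.

Since $N\le\max\{1,D\sqrt{\Lambda/(k'T)}\}$,
$$n\Delta=\frac D{2\iota}\sqrt{\frac n{2N}}=\tilde\Omega\Big(\min\big\{d\sqrt\Lambda,\ \sqrt d(kT\Lambda)^{1/4}\big\}\Big).$$

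**Step 4: Boundedness.** In a regular block, $\|x_a\|^2\le\sigma^2\operatorname{tr}Q/n$. By (11), a regular block with $j$ risky pulls multiplies $\operatorname{tr}Q$ by at most $\exp(\mathbf 1\{I\ne0\}/N+j/n)$. As long as all blocks are regular, $\operatorname{tr}Q\le8e^{10}D^2$. For large $C$ this gives $\|x_a\|\le0.1$, and also $\Delta\le0.1$.

Take $\theta^*=(\theta,\frac34)$. Give risky arms the features $(x_a,\frac43o_a)$, and give safe arms the feature $(0,\frac23)$. If $\|\theta\|\le1/2$, then (10) gives $|o_a-\frac12|\le0.2$, so all these vectors lie in the unit ball.

Now modify the environment as follows. Clip the noise to $[-\frac14,\frac14]$. Switch permanently to safe arms at the start of an irregular block, or after a noise value is clipped. If $\|\theta\|>1/2$, use $\theta=0$ and only safe arms.

The modified environment satisfies all requirements of the theorem. It agrees with the Gaussian environment except with probability $T^{-3}$. Its expected regret is thus at least $\mathbb E\mathcal R-3\Delta T^{-2}=\tilde\Omega(n\Delta)$. Finally, some fixed value of $\theta$ attains at least this average. ∎

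### A.4 Proof of Theorem 4.5

The following construction is due to Ben-David et al. (2009) and Rakhlin et al. (2010). We include the short proof.

**Lemma A.7 (Experts).** For each $\alpha\in\mathcal A$ there is a set $\mathcal N_\alpha$ of experts with
$$\log|\mathcal N_\alpha|\le\mathrm{fat}_{\alpha/2}(\mathcal F)\log\big(1+KT(2/\alpha+1)\big).$$
For every $h\in\mathcal F$ and every sequence of at most $KT$ contexts on which $h\in[0,1]$, some expert is within $\alpha$ of $h$ on the whole sequence.

*Proof.* Let $\delta=\alpha/2$. An expert reads the contexts in order and keeps a set $\mathcal V$, initially $\mathcal F$. At context $x$, let $\mathcal V_j=\{f\in\mathcal V:|f(x)-j\delta|\le\delta/2\}$ for $j=0,\dots,1/\delta$. Let $j^*$ maximize $\mathrm{fat}_\delta(\mathcal V_j)$, where the empty set has dimension $-1$. The default output is $j^*\delta$.

An expert is specified by at most $\mathrm{fat}_\delta(\mathcal F)$ corrections, each consisting of a position and an index $j$. At that position it outputs $j\delta$ and replaces $\mathcal V$ by $\mathcal V_j$. This gives the stated count.

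Suppose $h\in\mathcal V_j$. If $|j-j^*|\le1$, the default output is within $\alpha$ of $h(x)$. Otherwise $\mathrm{fat}_\delta(\mathcal V_j)<\mathrm{fat}_\delta(\mathcal V)$, since if not, shattered trees for $\mathcal V_j$ and $\mathcal V_{j^*}$ could be joined into a deeper tree for $\mathcal V$. Correcting at exactly these positions takes at most $\mathrm{fat}_\delta(\mathcal F)$ corrections. ∎

**Proof of Theorem 4.5.** We again check (8).

*Potential.* For $|Y|\le\frac12$ and $0\le c\le\frac14$, we have $e^{-1/4}\le e^{Y+Y^2}\le1+Y+3Y^2$, and hence
$$e^{Y+Y^2-c}\le1+Y+3Y^2-c/2.$$
Using $\chi^2\le|\chi|$ and $(\eta_t^\alpha)^2\bar\chi_t^\alpha\le D_\alpha/v$, we obtain
$$\log\frac{\Phi_{t+1}^\alpha}{\Phi_t^\alpha}\le(r_t-y_t)\,\eta_t^\alpha\sum_{g\in\mathcal N_\alpha}\frac{W_{g,t}}{\Phi_t^\alpha}\chi_{g,t}+\frac{3D_\alpha(r_t-y_t)^2}v-\frac\alpha4\eta_t^\alpha\bar\chi_t^\alpha.$$
Divide by $D_\alpha$ and sum over $\alpha$. The first terms cancel by (6). Summing over $t$, and using (1) and $\log\Phi_1^\alpha\le D_\alpha$, gives
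$$\sum_\alpha\frac1{D_\alpha}\Big(\log\Phi^\alpha_{\tau+1}+\frac\alpha4\sum_t\eta_t^\alpha\bar\chi_t^\alpha\Big)\le7|\mathcal A|.$$
All terms on the left are nonnegative. When $\eta_t^\alpha<\frac12$, we have $\alpha/\eta_t^\alpha=v\alpha\eta_t^\alpha\bar\chi_t^\alpha/D_\alpha$. Therefore
$$\sum_t\hat\sigma_t^2\le28|\mathcal A|v,\qquad\log W_{g,\tau+1}\le7|\mathcal A|D_\alpha\quad(g\in\mathcal N_\alpha).\tag{12}$$

*The sum of $X_t$.* Apply Lemma A.2 with $c_t=-\eta_t^\alpha\chi_{g,t}$ and $u=D_\alpha$. With probability at least $1-1/T$, every expert at every scale satisfies
$$\sum_t\eta_t^\alpha\big(\chi_{g,t}e_t-\tfrac\alpha2|\chi_{g,t}|\big)\le\log W_{g,\tau+1}+D_\alpha\le8|\mathcal A|D_\alpha.$$
Take the accurate expert of Lemma A.7. Whenever $\chi_{g,t}\ne0$, it has the sign of $e_t$, and $|e_t|\ge\alpha$. Whenever $|e_t|\ge4\alpha$, we have $|\chi_{g,t}|=1$. Hence
$$\sum_t\eta_t^\alpha|e_t|\mathbf 1\{|e_t|\ge4\alpha\}\le16|\mathcal A|D_\alpha.$$
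The left side does not involve the expert, and it is always at most $T$. Taking expectations,
$$\mathbb E\sum_{t,a}\pi_{t,a}\eta^\alpha_{t,a}|e_{t,a}|\mathbf 1\{|e_{t,a}|\ge4\alpha\}\le17|\mathcal A|D_\alpha.\tag{13}$$

Suppose $|e_{t,a}|>\Delta_{t,a}$, and choose $\alpha\in\mathcal A$ with $\Delta_{t,a}/8<\alpha\le\Delta_{t,a}/4$. Then $\alpha/\eta^\alpha_{t,a}\le\hat\sigma_{t,a}^2+\Delta_{t,a}$, so (7) gives
$$\pi_{t,a}\eta^\alpha_{t,a}\ge\frac{\rho^2}{64KTv\alpha}.$$
Since $\alpha\ge\rho/(8T)$, $p\ge1$ and $\rho^{p+2}=Kv(BT)^p$,
$$\alpha D_\alpha\le\iota'B^p(8T/\rho)^{p-1}=\frac{8^{p-1}\iota'\rho^3}{KTv}.$$
Thus $\pi_{t,a}\eta^\alpha_{t,a}\ge D_\alpha/(8^{p+1}\iota'\rho)$. Combining this with (13) and summing over $\alpha$ gives
$$\mathbb E\sum_tX_t\le17\cdot8^{p+1}\iota'|\mathcal A|^2\rho=\tilde O(\rho).$$

*The sum of $\Delta_t$.* As before, $G$ is finite and $G\le\rho+\mathbb E\sum_{t,a}F\Delta_{t,a}$, where $F=F_{t,a}(\Delta_{t,a})\le\pi_{t,a}$. By (7),
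$$F\Delta_{t,a}=\rho\sqrt{\frac{F(\hat\sigma_{t,a}^2+\Delta_{t,a})}{KTv}}.$$
Cauchy–Schwarz and (12) give $G\le\rho+\rho\sqrt{28|\mathcal A|+G/v}$. Since $\rho\le v$, this implies $G=\tilde O(\rho)$. Lemma A.1 completes the proof. ∎

### A.5 Proof of Theorem 4.6

Use $N\le T/K$ blocks of $\ell=\lfloor T/N\rfloor\ge K$ rounds, with no noise in any leftover rounds. Block $i$ repeats its own $K$ contexts $(i,a)$. It has a hidden arm $a_i^*$, drawn uniformly and independently. The mean rewards are $c+\varepsilon\mathbf 1\{a=a_i^*\}$, where $c\le1/2$ and $N\varepsilon^p\le4^{-p}$.

Consider the class of these $K^N$ functions. For $\alpha>\varepsilon$ it has $\mathrm{fat}_\alpha=0$. For $\alpha\le\varepsilon$, the nodes on the rightmost path of a shattered tree are distinct hidden arms of one function. So $\mathrm{fat}_\alpha\le N\le\alpha^{-p}$.

For $p=2$, take orthonormal vectors $\mathbf e_0,\mathbf e_{i,a}$. The features $(\mathbf e_0+\mathbf e_{i,a})/\sqrt2$ and the parameter $\sqrt2(c\,\mathbf e_0+\varepsilon\sum_i\mathbf e_{i,a_i^*})$ realize the class in the unit ball of $\mathbb R^{T+1}$.

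Let $v_0=K^{1/(p+1)}T^{p/(p+1)}$. The first term of the bound dominates exactly when $\Lambda\ge v_0$.

*Case $\Lambda\ge v_0$.* Take $N=\lfloor(T^2/(K\Lambda))^{p/(p+2)}\rfloor$, which lies in $[1,T/K]$. Put $s=\sqrt{\Lambda/T}$, $c=s/2$ and $\varepsilon=\frac s8\sqrt{K/\ell}$. Then $\varepsilon\le\sqrt{K\Lambda N}/(4T)$, so $N\varepsilon^p\le4^{-p}$. Let rewards take values in $\{0,s\}$, which respects the variance budget.

Each block is a rescaled Bernoulli bandit with base mean $1/2$ and gap $\frac18\sqrt{K/\ell}$ on a uniformly random arm. By Auer et al. (2002, Theorem A.2), its expected regret is at least $\varepsilon\ell/4$. The total is $\Omega(\sqrt{K\Lambda N})$, which is the first term.

*Case $\Lambda<v_0$.* Take $N=\lfloor(T/K)^{p/(p+1)}\rfloor$, $c=0$ and $\varepsilon=KN/(8T)$, so that $N\varepsilon^p\le8^{-p}$. Arms that are not hidden pay $0$. The hidden arm pays $\mathrm{Bernoulli}(\varepsilon)$ on its first $\lfloor1/\varepsilon\rfloor$ pulls, and exactly $\varepsilon$ afterwards. The total variance is at most $N\le\Lambda$.

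Fix the earlier blocks and the learner's randomness, and consider the run of a block in which all rewards are zero. The $\lceil K/2\rceil$ least-pulled arms are each pulled at most $\min\{\ell/2,2\ell/K\}$ times, and $2\ell/K\le1/(4\varepsilon)$. If the hidden arm is one of them, this run occurs with probability at least $3/4$. So each block has expected regret at least $3\varepsilon\ell/16$. The total is $\Omega(KN)=\Omega(v_0)$. ∎

### A.6 Proof of Corollary 4.7

Let $\mathfrak R_n$ denote the sequential Rademacher complexity, normalized by $1/n$. We use three facts from Rakhlin et al. (2015).

1. Linear functions of norm at most one on a Euclidean unit ball have $\mathfrak R_n=O(n^{-1/2})$.
2. Taking the convex hull does not change $\mathfrak R_n$.
3. If a $[-1,1]$-valued class has $\mathfrak R_n\ge1/n$, composing it with a 1-Lipschitz function multiplies $\mathfrak R_n$ by $O(\log^{3/2}(en))$.

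The class $\mathcal F_l/b^l$ is $[-1,1]$-valued and takes both values $\pm1$ at one point, so the third fact applies to it. Adding the negatives of a class that contains zero at most doubles $\mathfrak R_n$. By induction,
$$\mathfrak R_n(\mathcal F_L)\le C_{L,b}\,n^{-1/2}\log^{3(L-1)/2}(en).$$
A shattered tree of depth $n$ at scale $\alpha$ forces $\mathfrak R_n\ge\alpha/2$. Hence $\mathrm{fat}_\alpha(\mathcal F_L)\le C'_{L,b}\,\alpha^{-2}\log^{3(L-1)}(e/\alpha)$. So Assumption 2.2 holds with $p=2$ and $B=\tilde O(1)$, and Theorem 4.5 gives the upper bound.

The linear functions in Theorem 4.6 are nonnegative on the contexts used. A chain of single ReLU units therefore represents them in $\mathcal F_L$, which gives the lower bound.

For the kernel claim, note that $\log\det(I+\mathbf G/\lambda)\le T/\lambda$. Apply Theorem 4.1 with $\lambda=\tilde d=\sqrt T$, $k=K$ and $R=1$, so that $\tilde d\beta^2=2T$. ∎
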